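# A GENERIC CONVERSE OF THE INVERSE-FUNCTION THEOREM FOR SEMIALGEBRAIC CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $K\ne\mathbf R^m$ be a closed convex semialgebraic cone, and $f$ a real-analytic function into $\mathbf R^m$. At each point of a dense open set, the multivalued function $f(x)+K$ is either not open or open at a rate $r^s$, where $s$ belongs to a finite set depending on $K$ alone. This set is $\{1\}$ if $K$ is polyhedral; otherwise its two least elements are $1$ and $3$. For analytic objectives and such cones with interior, there results a test of bounded order for local weak Pareto optimality at generic points.

**1. Introduction.** Robinson's inverse-function theorem [10] concerns $F(x):=f(x)+K$, where $K$ is a closed convex cone. If $f$ is continuously differentiable and the convex process $F'(x)\colon h\mapsto f'(x)h+K$ is onto, then the image of a small ball of radius $r$ about $x$ contains a neighborhood of $F(x)$ of width proportional to $r$. For $K=\{0\}$ in $\mathbf R^m$ there is a converse: by the rank theorem, an open $C^1$ function has a surjective derivative on a dense open set. We ask what becomes of this converse for the cones, not necessarily polyhedral, that Robinson admits.

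As it stands, it is false. Let

$$\gamma(x):=(x,\,x^2/2,\,x^3/3),\qquad L:=\{(a,b,c)\mid a\ge0,\ c\ge0,\ b^2\le ac\}.\tag{1}$$

The line spanned by $\gamma'(x)$ never meets the interior of $L$, so Robinson's hypothesis fails at every point. Yet for $\sigma>0$ the chord $\gamma(x)-\gamma(x-\sigma)$ has $a=\sigma$ and $c-b^2/a=\sigma^3/12$, so $\gamma+L$ is open at every point.

In §3 we show that a converse survives for every semialgebraic cone in $\mathbf R^m$. If $f$ is analytic and $F$ is open, then on a dense open set $F$ is open at one of finitely many rates, and the list of rates is independent of $f$ and of its domain. For $C^\infty$ functions the same holds, with the further possibility of a rate smaller than every power. In §4 we examine which rates occur, and in §5 we return to the Pareto problem treated in [10].

Earlier converses are of a different kind. Robinson's condition is necessary for a linear rate that is uniform near the point [11]. Open semialgebraic mappings with closed graph admit local Hölder estimates [6], but the exponent depends on the mapping; the functions $x^{2k+1}$ show that this cannot be avoided unless some points are excluded. Ioffe's Sard theorem [4] gives regularity of a tame mapping over almost every *value*, and so says nothing about the values $f(x)$ when, as in (1), they form a null set.

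**2. A lemma on formal power series.** The alternation of Weierstrass preparation with the Tarski–Seidenberg theorem goes back to Łojasiewicz [7]; see also [2]. Successive discriminants are used in a similar way in Zariski's theory of equisingularity [9]. We use these devices to obtain a form of curve selection that is uniform under specialization of the coefficients.

Let $\mathbf P$ be the field of formal Puiseux series in $t$ with real coefficients, ordered so that $t$ is a positive infinitesimal. It is real closed, and its algebraic closure consists of the complex Puiseux series [1, Chapter 2]. We write $\nu$ for the least exponent occurring in a series, with $\nu(0)=\infty$, and put $\mathfrak m:=\{z\in\mathbf P\mid\nu(z)>0\}$. A real formal power series in $k$ variables can be evaluated at any point of $\mathfrak m^k$. If $G$ is a series with coefficients in a ring $A$ and $\chi\colon A\to\mathbf R$ is a homomorphism, then $G^\chi$ denotes the result of applying $\chi$ to the coefficients.

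LEMMA 1. *Let $A$ be an integral domain containing $\mathbf R$, and let $G_1,\dots,G_J\in A[[z_1,\dots,z_k]]$. There are a nonzero $a\in A$ and a positive integer $B$ with the following property. Let $\chi\colon A\to\mathbf R$ be a homomorphism of $\mathbf R$-algebras with $\chi(a)\ne0$, and let $z\in\mathfrak m^k$. Then there is a point $\hat z$, with $\nu(\hat z_i)\ge1$ for all $i$, such that for each $j$:*

(a) *$G_j^\chi(\hat z)$ and $G_j^\chi(z)$ have the same sign (positive, negative or zero), and*

(b) *if this sign is not zero, then $\nu(G_j^\chi(\hat z))\le B$.*

PROOF. We use induction on $k$, the case $k=0$ being trivial. Discard those $G_j$ which are zero, and write $z=(z',z_k)$. The initial forms of the remaining series are simultaneously nonzero at some nonzero point of $\mathbf R^k$. After a real linear change of variables, which does not affect the assertion, we therefore have

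$$G_j(0,z_k)=a_jz_k^{d_j}+\text{higher terms},\qquad a_j\ne0.$$

Let $A'$ be obtained from $A$ by inverting the $a_j$. The recursive proof of the formal preparation theorem divides only by $a_j$, so $G_j=E_jW_j$ over $A'$. Here $E_j$ is an invertible series, and $W_j$ is a monic polynomial in $z_k$ whose other coefficients lie in $A'[[z']]$ and have no constant term. Put $W:=z_k\prod_jW_j$, and let $d$ be its degree.

By the Tarski–Seidenberg theorem there are finitely many polynomials in the coefficients of the $W_j$ whose signs determine which sequences of signs $(W_j(\zeta))_j$ assumes as $\zeta$ runs through $\mathbf P$. Add to them the determinants

$$D_l:=\det(p_{i+j})_{0\le i,j<l}\qquad(1\le l\le d),$$

where $p_i$ is the $i$th power sum of the roots of $W$. If there are exactly $l$ distinct roots $\rho_i$, with multiplicities $m_i$, then

$$D_l=\prod_i m_i\prod_{i<j}(\rho_i-\rho_j)^2.\tag{2}$$

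We now have finitely many elements of $A'[[z']]$, to which the inductive hypothesis assigns $a'\in A'$ and $B'$. Let $a$ be the product of the $a_j$ and a numerator of $a'$.

Suppose $\chi(a)\neq0$. Then $\chi$ extends to $A'$, and $\chi(a')\ne0$. Given $z$, let $\hat z'$ be the point which the inductive hypothesis associates with $z'$. By construction there is a $\zeta\in\mathbf P$ such that $W_j^\chi(\hat z',\zeta)$ has the sign of $W_j^\chi(z)$ for each $j$. The coefficients of $W^\chi(\hat z',\cdot)$ other than the leading one have $\nu\ge1$, so all its roots have $\nu\ge1/d$. By (2), the difference of two distinct roots has $\nu\le B'$.

If $\zeta$ is a root, we leave it unchanged. Otherwise it lies in one of the open intervals into which the real roots divide $\mathbf P$. Since $0$ is a root, this interval has a root $\rho$ as an endpoint. One of the points $\rho\pm t^{B'+1}$ lies in the interval, and we replace $\zeta$ by that point; this changes no sign. In either case $\nu(\zeta)\ge1/d$, and $\nu(\zeta-\rho_i)\le B'+1$ for each root $\rho_i\ne\zeta$. Hence each nonzero $W_j^\chi(\hat z',\zeta)$ has $\nu\le d(B'+1)$.

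Throughout $\mathfrak m^k$, the series $E_j^\chi$ has $\nu=0$ and the sign of its constant term. Substituting $t^d$ for $t$ in $(\hat z',\zeta)$, we thus obtain the required point, with $B=d^2(B'+1)$.

**3. The converse theorem.** In what follows $K\neq Y$ is a nonempty closed convex cone in the Euclidean space $Y=\mathbf R^m$, and $f$ is a function into $Y$ from an open subset $H$ of a real Banach space $X$. The closed unit balls are $S_X$ and $S_Y$. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities; for the standard properties of such sets see [1], [3].

DEFINITION. *For $x\in H$ and small $r>0$, let*

$$\kappa(x,r):=\sup\{\delta\ge0\mid F(x+rS_X)\supset F(x)+\delta S_Y\}.$$

*At $x$, the function $F$ is open if $\kappa(x,r)>0$ for all small $r$. It has order $s$ if $r^{-s}\kappa(x,r)$ stays between two positive constants as $r\to0$, and it is flat if $\kappa(x,r)=O(r^N)$ for every $N$. We denote by $\Sigma(K)$ the set of $s$ such that, for some $C^\infty$ function $f$, the function $f+K$ has order $s$ throughout a nonempty open set.*

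Thus $F$ is flat wherever it is not open. If $f$ is $C^1$ and $F'(x)$ is onto, then $F$ has order $1$ at $x$. The lower bound is [10, Theorem 1], and the upper bound holds because $K$ lies in a half-space.

THEOREM 1. *If $K$ is semialgebraic, then $\Sigma(K)$ is a finite set of rational numbers. For each $C^\infty$ function $f$ there is a dense open subset of $H$ at each point of which $F$ either has an order belonging to $\Sigma(K)$ or is flat. If $f$ is analytic, "flat" may be replaced by "not open."*

We first make a reduction that is valid for any $K$. Let $Y_0$ be the span of $K$, and $Y_1$ its orthogonal complement. If $K\ne Y_0$, fix a unit vector $e$ in the relative interior of $K$ and put

$$\varphi(y):=\max\{\delta\mid y-\delta e\in K\},\qquad y\in Y_0.$$

This function is finite, concave and positively homogeneous, hence Lipschitzian, and $\varphi(y+\lambda e)=\varphi(y)+\lambda$. It is nonnegative exactly on $K$, where it is comparable to the distance from the relative boundary.

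We say $f$ is in *normal form* if $K\ne Y_0$, $X=\mathbf R^n\times Y_1$, and $f(\xi,\eta)=u(\xi,\eta)+\eta$, with $u$ taking values in $Y_0$. For $x=(\xi,\eta)$ we then write

$$\mu(x,r):=\max_{\|h\|\le r}\varphi\bigl(u(\xi,\eta)-u(\xi+h,\eta)\bigr).$$

LEMMA 2. *Let $f$ be $C^1$, $C^\infty$ or analytic. Each nonempty open subset of $H$ contains another on which one of the following holds:*

(i) *$F$ is nowhere open;*

(ii) *$F'$ is everywhere onto;*

(iii) *$f=\tilde f\circ\psi$, where $\psi$ is a submersion, $\tilde f$ is an immersion in normal form with $n\le m$, and both are as smooth as $f$.*

*If $f$ is in normal form, then for each $x$ there is a $C$ such that, for small $r$,*

$$C^{-1}\mu(x,r/C)\le\kappa(x,r)\le\mu(x,r).\tag{3}$$

*Further, $F'(x)$ is then onto if and only if $\varphi(u_\xi(x)h)>0$ for some $h$.*

PROOF. Pass to an open set on which $f$ and its component $f_1$ in $Y_1$ both have constant rank. If $f_1$ is not a submersion, it maps small neighborhoods into proper submanifolds of $Y_1$, and (i) holds. If it is a submersion and $K=Y_0$, then (ii) holds. In the remaining case the rank theorem factors $f$ locally through an immersion, and we take the $Y_1$-component of that immersion as the coordinate $\eta$.

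Now let $f$ be in normal form. If $f(x)-\delta e\in F(x')$, then $\eta'=\eta$ and $\varphi(u(x)-u(x'))\ge\delta$. This gives the second inequality in (3). For the first, let $h$ attain $\mu(x,r)$, let $y=y_0+y_1\in Y_0\oplus Y_1$ be small, and put $x':=(\xi+h,\eta+y_1)$. The vector $f(x)+y-f(x')$ lies in $Y_0$, and $\varphi$ is at least $\mu(x,r)-C\|y\|$ there. Hence $F(x)+y\subset F(x')$ when $\|y\|\le\mu(x,r)/C$. Since $\mu(x,r)=O(r)$, we have $\|x'-x\|=O(r)$, and (3) follows on enlarging $C$. The last assertion is (3) applied to the linear function $f'(x)$.

A submersion carries a small ball onto a set lying between two balls of comparable radius. In case (iii), therefore, openness, order, flatness and surjectivity of the derivative are the same for $f+K$ at $x$ as for $\tilde f+K$ at $\psi(x)$.

We shall also use the basis theorem of Ritt and Raudenbush [5, Chapter III]. Let $\mathcal R$ be the ring of real polynomials in finitely many unknown functions of $n$ variables and in all their partial derivatives. Call an ideal *perfect* if it is radical and closed under the $n$ derivations. The theorem states that *every nonempty family of perfect ideals of $\mathcal R$ has a maximal member*.

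PROOF OF THEOREM 1. By Lemma 2 it suffices to treat functions in normal form with a fixed $n\le m$. We may suppose $n\ge1$, since otherwise $\mu=0$. Call a point $x$ *$B$-good* if either $\mu(x,r)=O(r^N)$ for all $N$, or $\mu(x,r)\ge cr^B$ for some $c>0$ and all small $r$. The main step is to find one $B$ such that, for every $u$, the $B$-good points contain a dense open set.

Take as the unknowns of $\mathcal R$ the components of a $Y_0$-valued function $U$ of $\xi$. Substituting a $C^\infty$ function $u(\xi,\eta)$ into $b\in\mathcal R$ gives a function $b[u]$, and the $b$ with $b[u]\equiv0$ form a perfect ideal. Call a perfect ideal *bounded* if there is a $B$ such that every $u$ annihilated by it, on any nonempty open domain, has a nonempty open set of $B$-good points. Since $u$ may be restricted to any open subset, we need only show that the zero ideal is bounded.

If it is not, let $\mathfrak p$ be maximal among the unbounded perfect ideals. The ideal $\mathcal R$ is vacuously bounded, so $\mathfrak p\ne\mathcal R$. By maximality, each $b\notin\mathfrak p$ has the following property:

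$(*)$ one value of $B$ serves for all $u$ which are annihilated by $\mathfrak p$ and for which $b[u]$ vanishes on some nonempty open set.

If $b_1b_2\in\mathfrak p$ and $\mathfrak p$ annihilates $u$, then $b_1[u]$ or $b_2[u]$ vanishes on a nonempty open set. Were neither factor in $\mathfrak p$, property $(*)$ would make $\mathfrak p$ bounded. Thus $A:=\mathcal R/\mathfrak p$ is an integral domain.

Choose polynomials $Q_j$ on $Y_0$ whose signs determine membership in $K$, and form the series

$$\Delta(h):=-\sum_{\alpha\ne0}\partial^\alpha U\,h^\alpha/\alpha!.$$

Apply Lemma 1, in the variables $(h,\delta)$, to the series $\delta$ and $Q_j(\Delta(h)-\delta e)$ over $A$. We obtain an integer $B$ and a nonzero element of $A$, represented by some $a\notin\mathfrak p$. Let $u$ be annihilated by $\mathfrak p$. We claim that every $x$ with $a[u](x)\ne0$ is $B$-good. Such points form an open set, so the claim together with $(*)$ for $a$ will contradict the choice of $\mathfrak p$.

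Let $\chi(b):=b[u](x)$. Then $\Delta^\chi$ is the Taylor series of $u(\xi,\eta)-u(\xi+h,\eta)$. Denote its truncation at degree $N$ by $\Delta_N$, and put

$$\mu_N(r):=\max_{\|h\|\le r}\varphi(\Delta_N(h))=\mu(x,r)+O(r^{N+1}).\tag{4}$$

The cone $K$ and the semialgebraic functions $\varphi$ and $\mu_N$ extend to $\mathbf P$ with their first-order properties. In particular, $\varphi$ keeps its Lipschitz constant. Moreover, a semialgebraic condition on $r$ holds at $r=t$ exactly when it holds for all small real $r>0$, or equivalently along some positive sequence tending to zero.

Suppose the first alternative in the definition of goodness fails. Then for some $N\ge1$ we have $\mu(x,r)\ge2r^N$ along a sequence tending to zero, and (4) gives $\mu_N(t)\ge t^N$. Thus there is an $h\in\mathbf P^n$ with $\|h\|\le t$ and $\varphi(\Delta_N(h))\ge t^N$. The components of $\Delta^\chi(h)-\Delta_N(h)$ have $\nu\ge N+1$, so with $\delta=t^N/2$ we have

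$$\delta>0,\qquad \Delta^\chi(h)-\delta e\in K.\tag{5}$$

Lemma 1 supplies another solution $(\hat h,\hat\delta)$ of (5), with $\nu(\hat h_i)\ge1$ and $\nu(\hat\delta)\le B$. Truncating now at degree $B$, we find real $C,c>0$ with $\|\hat h\|\le Ct$ and

$$\varphi(\Delta_B(\hat h))\ge\hat\delta/2\ge ct^B.$$

Hence $\mu_B(Cr)\ge cr^B$ for small real $r$, and by (4) the point $x$ is $B$-good. This proves the claim and completes the main step.

Let $B$ now be the bound belonging to the zero ideal. The function $\mu_B$ is semialgebraic jointly in $r$ and the coefficients of $\Delta_B$. For fixed coefficients its graph therefore lies on a plane algebraic curve whose degree has a bound $D$ independent of those coefficients. Unless $\mu_B$ vanishes near zero, it is asymptotic to $\lambda r^s$ with $\lambda>0$. Two monomials in the equation of the curve must then have the same order, so $s$ is a quotient of integers of absolute value at most $D$. By (3) and (4), at a $B$-good point $F$ is flat or has one of these finitely many orders. Thus $\Sigma(K)$ is finite and rational.

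The possible behaviors of $\mu_B$ divide the space of coefficients into finitely many semialgebraic sets. Their inverse images under the continuous mapping $x\mapsto\Delta_B$ are finite unions of locally closed sets, and so have nowhere dense boundaries. After these boundaries are removed from the dense open set of good points, the order is locally constant where it exists, and hence belongs to $\Sigma(K)$.

Finally, let $u$ be analytic and $F$ open at $x$. The real solutions of (5) then form a semianalytic germ having the origin in its closure. By the curve selection lemma [7] there is an analytic arc $(h(r),\delta(r))$, starting at the origin, which satisfies (5) for small $r>0$. Thus $\mu(x,Cr)\ge\delta(r)\ge cr^N$ for some $N$, and $F$ is not flat at $x$. This completes the proof.

The proof gives no explicit bound for $\Sigma(K)$. It also leaves open whether the last sentence of the theorem holds for $C^\infty$ functions.

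**4. The orders that occur.** The argument for part (b) below is the one used with the constant positive linear dependence condition of nonlinear programming. Parts (c) and (d) are related to the familiar fact that a lightlike curve in Minkowski space has timelike chords unless it is straight [8, Chapter 10].

THEOREM 2. (a) *For every $K$ we have $1\in\Sigma(K)\subset\{1\}\cup[3,\infty)$.*

(b) *If $K$ is polyhedral and $f$ is $C^1$, then at each point of a dense open set either $F'(x)$ is onto or $F$ is not open. In particular, $\Sigma(K)=\{1\}$.*

(c) *If $K$ is semialgebraic but not polyhedral, there is an analytic $f$ for which $F$ has order $3$ everywhere and $F'$ is nowhere onto.*

(d) *For the Lorentz cone $\{y\mid y_1\ge\|(y_2,\dots,y_m)\|\}$, $m\ge3$, we have $\Sigma(K)=\{1,3\}$.*

PROOF. The identity function has order $1$. For the rest of (a), and for (b) and (d), Lemma 2 lets us assume that $f$ is an immersion in normal form and that $F'$ is nowhere onto. Thus $\varphi(u_\xi(x)h)\le0$ for all $x$ and $h$.

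(a) We have

$$u(\xi,\eta)-u(\xi+h,\eta)=-u_\xi(\xi+h/2,\eta)h+O(\|h\|^3),$$

so $\mu(x,r)=O(r^3)$.

(b) Write $K=\{y\in Y_0\mid\langle p_i,y\rangle\ge0\text{ for all }i\}$, with finitely many nonzero $p_i\in Y_0$, and put $u_i:=\langle p_i,u\rangle$. By Gordan's theorem the $\xi$-gradients of the $u_i$ are positively dependent at each point; that is, a nontrivial nonnegative combination vanishes. Choose a minimal index set $I$ for which this holds throughout some nonempty open set. The points at which a proper subset of $I$ is positively dependent form a closed nowhere dense set, which we remove.

The relation now has positive coefficients. It is the only linear relation up to a factor, since a second one could be used to cancel a coefficient while preserving nonnegativity. Fix $\eta$ and $j\in I$. By the rank theorem $u_j$ is locally a function of the $u_i$, $i\in I\setminus\{j\}$, with negative partial derivatives; it is constant if $I=\{j\}$. No small change of $\xi$ can therefore decrease all the $u_i$, and $\mu(x,r)=0$ for small $r$.

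(c) The semialgebraic function $\varphi$ is analytic on a dense open subset of $Y_0$ with finitely many components. If its Hessian vanished on all of them, concavity would make it a minimum of finitely many affine functions, and $K$ would be polyhedral. Hence there are $y,v\in Y_0$ such that $g(\xi):=\varphi(y+\xi v)$ is analytic, with $g''<0$, near $0$. Take $f(\xi,\eta):=u(\xi)+\eta$, where

$$u'(\xi)=y+\xi v-g(\xi)e.$$

Then $\varphi(u')=0$ and $\varphi(-u')\le-\varphi(u')=0$. So $F'$ is nowhere onto, and $\mu=O(r^3)$ as in (a). On the other hand,

$$\varphi\bigl(u(\xi)-u(\xi-r)\bigr)=r\,g(\xi-r/2)-\int_{\xi-r}^{\xi}g=-\frac{g''(\xi)}{24}r^3+O(r^4).$$

(d) By (c) it suffices to find a point at which $F$ has order $3$ or is not open. Take $e=(1,0,\dots,0)$, and let $q(y):=y_1^2-y_2^2-\dots-y_m^2$. This form is nonpositive on each tangent space of the image of $u$. If it is negative definite on one of them, short chords from that point miss the interior of $K$, and $F$ is not open there.

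Otherwise the restriction of $q$ to each tangent space has a one-dimensional kernel, spanned by a smooth field $(1,w)$ with $\|w\|=1$. Suppose the derivative $\dot w$ of $w$ along this field is nonzero at some point. Following the integral curve backward from there for a time $r$ produces a chord on which $\varphi$ equals

$$r-\Bigl\|\int_{-r}^0w\Bigr\|=\|\dot w\|^2r^3/24+O(r^4),$$

so the order at that point is $3$.

If $\dot w\equiv0$, the integral curves are straight. Choose coordinates $(\tau,\zeta)$ in which $u_\tau=(1,w)$, and put $g(\tau,\zeta):=q(u(\tau,\zeta)-u(0,0))$. The chord $u(\tau,0)-u(0,0)$ lies in the kernel of $q$ on the tangent space at $(\tau,0)$, so $g$ and $g_\zeta$ vanish for $\zeta=0$. Also $g_{\zeta\zeta}(0,0)$ is negative definite. Hence $g\le0$ near the origin, and $F$ is not open there. This completes the proof.

The range in (a) cannot be reduced. Let $\omega$ be a convex increasing function on $[0,\infty)$ with $\omega(0)=0$. Let $K\subset\mathbf R^4$ be the closure of the convex cone

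$$\{(\tau,a,b,c)\mid\tau>0,\ a>0,\ c\ge b^2/a+\tau\omega(a/\tau)\},$$

and put $f(x_1,x_2):=(x_1,\gamma(x_2))$, with $\gamma$ as in (1). The chord $f(x)-f(x_1-\tau,x_2-\sigma)$ is interior to $K$ exactly when $\tau,\sigma>0$ and

$$\Gamma:=\sigma^3/12-\tau\omega(\sigma/\tau)>0.$$

Its distance from the boundary is then at most $\Gamma$. For small $\sigma\le\tau$ this distance is also at least a constant times $\Gamma$, since $b^2/a+\tau\omega(a/\tau)$ has a bounded Lipschitz constant within distance $\sigma/2$ of the chord.

If $\omega(\lambda)=\lambda^p$ with $p>3$, then $\Gamma>0$ forces $\sigma<\tau^{(p-1)/(p-3)}$, and $\Gamma$ is comparable to $\sigma^3$ when $\sigma$ is a small multiple of that bound. So $F$ has order $3+6/(p-3)$ everywhere. Every real number greater than $3$ therefore occurs, and every rational one occurs for a semialgebraic cone.

If instead $\omega(\lambda)=\lambda^3/\log(1/\lambda)$ near zero, then for small $\tau$ and $\sigma$ the condition $\Gamma>0$ reads $\sigma<\tau\exp(-12/\tau^2)$. Now $F$ is both open and flat at every point, although $f$ is a polynomial. Thus Theorem 1 fails for general closed convex cones.

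The orders can grow exponentially with the dimension. Take $K=L^k$, let $e$ be interior to $L$, and let $f$ have components $\gamma(x_j)-x_{j+1}e$ for $1\le j\le k$, where $x_{k+1}:=0$. Decreasing each $x_j$ by a small $\sigma_j$ gives a chord interior to $K$ only if all the $\sigma_j$ are positive and $\sigma_{j+1}\le C\sigma_j^3$ for $j<k$. Its distance from the boundary is at most $C\sigma_k^3$, and is comparable to this when $\sigma_{j+1}=c\sigma_j^3$ with $c$ small. Hence $3^k\in\Sigma(L^k)$.

**5. An application to weak Pareto optimality.** Let $P\ne\mathbf R^m$ be a closed convex cone with nonempty interior, and let $\varphi$ be the function associated with it in §3. A point $x$ is a *local weak Pareto optimizer* of $\theta$ if $\theta(x)-\theta(x')$ is interior to $P$ for no $x'$ near $x$. Even for $P=\mathbf R_+$, no fixed number of derivatives decides this at every point. At generic points a fixed number does.

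THEOREM 3. *Let $P$ be semialgebraic, and let $N\ge\max\Sigma(P)$ be an integer. For each analytic function $\theta$ from an open set $H\subset\mathbf R^n$ into $\mathbf R^m$, there is a dense open subset of $H$ on which $x$ is a local weak Pareto optimizer if and only if*

$$\max_{\|h\|\le r}\varphi\Bigl(-\sum_{j=1}^N\theta^{(j)}(x)h^j/j!\Bigr)=O(r^{N+1})\qquad(r\to0).\tag{6}$$

*One may take $N=1$ if $P$ is polyhedral, and $N=3$ if $P$ is a Lorentz cone. If $P$ is not polyhedral, the conclusion fails for $N=1$ and for $N=2$.*

PROOF. Since $P$ has interior, $\theta$ is in normal form. The point $x$ is a local weak optimizer exactly when $\mu(x,r)=0$ for small $r$, and the left side of (6) is $\mu(x,r)+O(r^{N+1})$. On the set furnished by Theorem 1, either $\mu(x,r)$ vanishes for small $r$ or $\mu(x,r)\ge cr^N$. This proves the equivalence.

The stated values of $N$ come from Theorem 2(b) and (d). The function of Theorem 2(c) has no local weak optimizer, yet it satisfies (6) everywhere when $N\le2$. This completes the proof.

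For $N=1$, condition (6) says that the range of $\theta'(x)$ misses the interior of $P$. By separation, this is the multiplier condition of [10, Theorem 2] for a problem without constraints. Among semialgebraic cones with interior, that condition is therefore generically sufficient for local weak optimality precisely in the polyhedral case. For each of the other cones there is an analytic problem in which every point has a multiplier and no point is locally optimal.

REFERENCES

1. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd ed., Springer, Berlin, 2006.
2. E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Inst. Hautes Études Sci. Publ. Math. **67** (1988), 5–42.
3. J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry*, Springer, Berlin, 1998.
4. A. D. Ioffe, *A Sard theorem for tame set-valued mappings*, J. Math. Anal. Appl. **335** (2007), 882–901.
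5. E. R. Kolchin, *Differential algebra and algebraic groups*, Academic Press, New York, 1973.
6. J. H. Lee and T.-S. Phạm, *Openness, Hölder metric regularity, and Hölder continuity properties of semialgebraic set-valued maps*, SIAM J. Optim. **32** (2022), 56–74.
7. S. Łojasiewicz, *Ensembles semi-analytiques*, Inst. Hautes Études Sci., Bures-sur-Yvette, 1965.
8. B. O'Neill, *Semi-Riemannian geometry with applications to relativity*, Academic Press, New York, 1983.
9. A. Parusiński and L. Păunescu, *Arc-wise analytic stratification, Whitney fibering conjecture and Zariski equisingularity*, Adv. Math. **309** (2017), 254–305.
10. S. M. Robinson, *An inverse-function theorem for a class of multivalued functions*, Proc. Amer. Math. Soc. **41** (1973), 211–218.
11. ———, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal. **13** (1976), 497–513.
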